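# The Price of Smooth Trajectories in Real-Time Mode Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent observations arrive at $n$ equally spaced times from an evolving $p$-variate density. The density has three bounded derivatives in space and time, and a well-separated, nondegenerate mode whose acceleration is at most $A$. Hall, Müller and Wu estimate the mode at the uniform rate $(n^{-1}\log n)^{2/(p+7)}$. This rate can be attained in real time, and it can be attained by a path whose own acceleration is at most $A$. We show that it cannot be attained under both requirements. If the other constants of the model are large enough relative to $A$, the minimax expected uniform error is then of exact order $(n^{-1}\log n)^{1/8}$ for $p=1$ and $n^{-4/(5p+34)}$ for $p\ge2$. We also find the exact order when the estimated path may exceed $A$ by any fraction $\sigma\in[0,1]$, for constraints on higher derivatives, and in the normal location model.

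*Key words and phrases:* Boundary kernel, Causal estimation, Minimax lower bound, Modal evolution, Proper estimation, Pursuit and evasion.

## 1 Introduction

Hall, Müller and Wu (2005) follow the mode of an evolving density by maximizing a kernel estimate that is one-sided in time. Assuming three bounded derivatives, they obtain a uniform error of order $(n^{-1}\log n)^{2/(p+7)}$. They ask two further things of a tracking method. It should work in real time, using past data only. It should also draw a smooth path, from which the direction and speed of the motion can be read. We study whether accuracy, real-time operation and smoothness are compatible.

Under their assumptions the modal path has bounded acceleration, so it is natural to ask that the estimate obey the same bound as the truth. After all the data have been collected this costs nothing, because any estimate can be projected onto the set of admissible paths. Donoho (1995) showed, in regression, that an estimate can be nearly minimax and yet, with high probability, as smooth as its target. In real time, however, the part of the path already drawn cannot be revised. We prove that this changes the exponent of the minimax rate, and we find the new exponent. For bivariate data the rate falls from $(n^{-1}\log n)^{2/9}$ to $n^{-1/11}$.

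Optimal rates for a fixed mode are given by Tsybakov (1990) and Arias-Castro, Qiao and Zheng (2022), and uniform rates for conditional modes by Chen et al. (2016). Baby and Wang (2019) compare forecasting with retrospective smoothing. None of these restricts the motion of a real-time estimate. Patel (2026) studies a budget on total movement in online optimization, and locates the critical budget up to constant factors.

Two other lines of work are closer. Aldana-López et al. (2024) differentiate a scalar signal in bounded noise, and show that limiting the rate of change of the output costs no accuracy after a transient. Their limit must strictly exceed the true bound. Rote (2003) shows that an evader whose position is known imprecisely can draw arbitrarily far away from an equally fast pursuer in the Euclidean plane; see also Klein and Suri (2013). We borrow Rote's geometric observation that a small error in heading costs its square in forward progress.

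In those pursuit games the evader watches the pursuer and chooses the measurement errors. In our problem the density is fixed in advance and the errors are random, so a different argument is required. We let the direction of the acceleration perform a random walk, and test the tracking error against the final direction of that walk. A second construction hides each new step of the walk in a very small neighborhood of the mode. To our knowledge, minimax rates under this constraint have not been determined before, even for normal means.

Section 2 gives the model and the unconstrained rate. The main results are in Section 3, and an optimal tracker is described in Section 4. Section 5 treats normal data. All proofs are in the Appendix.

## 2 Unconstrained Mode Estimation

Let $X_1,\dots,X_n$ be independent, where $X_i\in\mathbb R^p$ has density $f(\cdot,t_i)$ and $t_i=i/n$. Let $\theta(t)$ be the mode of $f(\cdot,t)$. We write $|\cdot|$ for the Euclidean norm. A bound on a derivative of order $r$ always means that the derivative of order $r-1$ is Lipschitz with that constant.

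Fix an integer $k\ge2$ and constants $A,B>0$. Let $\mathcal F$ be the class of all $f$ satisfying the following conditions.

(A1) On $\mathbb R^p\times[0,1]$, the partial derivatives of $f$ of orders $0,\dots,k+1$ are bounded by $B$.

(A2) For all $z$ and $t$, $\ |\theta(t)|\le B$ and $f(\theta(t),t)-f(z,t)\ge B^{-1}\min\{|z-\theta(t)|^2,1\}$.

(A3) $|\theta^{(k)}|\le A$ on $[0,1]$.

For $k=2$, (A1) and (A2) are uniform versions of the assumptions in Theorem 2 of Hall, Müller and Wu, with one observation per time point. **Throughout we assume $B\ge B_0(A,k,p)$**, a constant determined in the proofs. This leaves room in $\mathcal F$ for paths that attain the bound in (A3).

Fix $0<a<1$, and let $\|\cdot\|$ be the supremum norm on $\mathcal I=[a,1]$. An estimator $y:\mathcal I\to\mathbb R^p$, possibly randomized, is *real-time* if $y(t)$ depends on the data only through the $X_i$ with $t_i\le t$.

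Let $K_{\rm S}$ on $\mathbb R^p$ and $K_{\rm T}$ on $\mathbb R$ be infinitely differentiable, compactly supported kernels. Each has integral one and vanishing moments of orders $1,\dots,k-1$, and $K_{\rm T}$ is supported in $[0,1]$. Put
$$\hat f(z,t)=\frac1{nh^{p+1}}\sum_i K_{\rm T}\Big(\frac{t-t_i}h\Big)K_{\rm S}\Big(\frac{z-X_i}h\Big),\tag{1}$$
and let $\hat\theta(t)$ be the lexicographically first maximizer of $\hat f(\cdot,t)$ on $|z|\le B+1$. This is a version of the estimator of Hall, Müller and Wu.

Write $\ell=\log n$, $\ \nu=p+2$ and $d=2k+\nu+1$. For integers $m\ge1$ define
$$\lambda(m)=\big\{m^{\nu/(2k)}(m+\ell)/n\big\}^{1/d},\qquad h(m)=m^{-1/(2k)}\lambda(m),\tag{2}$$
so that
$$n\,\lambda(m)\,h(m)^{2k+\nu}=1+\ell/m.\tag{3}$$
Constants $c,C$, and those implied by $\asymp$, depend only on $a,A,B,k,p$ and the kernels. The same holds for the threshold beyond which $n$ is "large".

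The first theorem is our benchmark, and its proof follows standard lines (compare Stone 1982).

**Theorem 1.** *With the infimum taken over all estimators,*
$$\inf_y\sup_{f\in\mathcal F}E_f\|y-\theta\|\asymp(\ell/n)^{k/d}.\tag{4}$$
*This order is attained by the real-time estimator $\hat\theta$ with $h=h(1)$. It is also attained by a retrospective estimator $y$ that always satisfies $\|y^{(k)}\|\le A$, and satisfies $\|y^{(k)}\|\le\|\theta^{(k)}\|$ with probability $1-O(n^{-2})$.*

## 3 Limits of Smooth Mode Tracking

For $0\le\sigma\le1$, let $\mathcal T(\sigma)$ be the set of real-time estimators that satisfy, for every realization of the data,
$$|y^{(k)}|\le(1+\sigma)A\quad\text{on }\mathcal I.\tag{5}$$
The surplus $\sigma$ may depend on $n$. The initial values $y(a),\dots,y^{(k-1)}(a)$ are unrestricted. Define
$$R_n(\sigma)=\inf_{y\in\mathcal T(\sigma)}\sup_{f\in\mathcal F}E_f\|y-\theta\|.$$

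If $p=1$, put $m_n=1$. If $p\ge2$, let $m_n$ be the largest integer $m$ with $m\sigma\le1$ and $m\lambda(m)\le1$. In both cases set
$$\lambda_n=\lambda(m_n),\qquad T_n=\min(1,\lambda_n/\sigma),$$
with $T_n=1$ when $\sigma=0$.

**Theorem 2.** *For large $n$, uniformly in $0\le\sigma\le1$,*
$$R_n(\sigma)\asymp\lambda_nT_n^{k-1}.\tag{6}$$
*In particular,*
$$R_n(0)\asymp\begin{cases}(\ell/n)^{1/d},&p=1,\\[2pt] n^{-1/\{d+1+\nu/(2k)\}},&p\ge2.\end{cases}\tag{7}$$
*For $p\ge2$, (7) remains true when the loss $\|y-\theta\|$ is replaced by $\int_{\mathcal I}|y-\theta|$.*

For $k=2$ the rates in (7) are $(\ell/n)^{1/8}$ and $n^{-4/(5p+34)}$. When $\sigma$ exceeds the relevant one of these quantities, (6) reads
$$R_n(\sigma)\asymp\begin{cases}\sigma^{-1}(\ell/n)^{1/4},&p=1,\\[2pt] \sigma^{-(3p+20)/(2p+14)}\{(1+\sigma\ell)/n\}^{2/(p+7)},&p\ge2.\end{cases}$$
For every $k\ge2$, the benchmark (4) is attainable in $\mathcal T(\sigma)$ if and only if $\sigma$ stays bounded away from zero. As $k\to\infty$, the exponent in (4) tends to $1/2$, while those in (7) tend to zero.

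The following informal account, for $k=2$ and $\sigma=0$, explains the two exponents. On the line, suppose that the mode abruptly reverses its acceleration. Detecting this reliably takes a time of order $\lambda(1)$. Meanwhile the tracker acquires a velocity error of that order, and it has no spare acceleration with which to remove it.

In the plane, let the acceleration instead turn through a random angle $\pm\lambda^{1/2}$ at intervals of length $\lambda$. Within one interval a turn displaces the mode by about $h^2=\lambda^{5/2}$. It can be concealed if $n\lambda h^{p+6}$ is small, which permits $\lambda\asymp n^{-4/(5p+34)}$. The tracker is then always slightly uncertain of the heading, and wastes a fraction of order $\lambda$ of its acceleration.

We prove the additional loss for $p\ge2$ as a statement about expected error. The loss caused by reversals holds with fixed positive probability in every dimension.

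**Theorem 3.** *There is $c>0$ such that, for large $n$, every $\sigma\in[0,1]$ and every real-time estimator $y$, some $f\in\mathcal F$ satisfies*
$$P_f\Big[\,y\text{ violates (5), or }\ \|y-\theta\|>c\,\lambda(1)\min\{1,\lambda(1)/\sigma\}^{k-1}\Big]\ge\tfrac14 .$$

Thus, for $k=2$, a real-time estimator that is as smooth as the truth with high probability, uniformly over $\mathcal F$, can achieve at best the square root of the rate of Hall, Müller and Wu. All these lower bounds concern the worst case over $\mathcal F$.

## 4 An Optimal Smooth Tracker

### 4.1 The Algorithm

Fix an infinitely differentiable probability density $\psi$ supported in $[0,1]$. For a function $L$ on $\mathbb R$, write $L_b(s)=b^{-1}L(s/b)$. Let $D\ge1$ be a sufficiently large constant. The upper bound in (6) is attained as follows.

(Step 1). Put $\lambda=\lambda_n$, and compute $\hat\theta$ from (1) with $h=h(m_n)$.

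(Step 2). On $[a/2,1]$, estimate $\theta^{(k-1)}$ by $\hat v=(\psi_\lambda*\hat\theta)^{(k-1)}$.

(Step 3). Follow $\hat v$ at bounded speed, by solving
$$w'=(1+\sigma/2)A\,\frac{\hat v-w}{\max(|\hat v-w|,\lambda)},\qquad w(a/2)=\hat v(a/2).\tag{8}$$
Let $y_0$ be the $(k-1)$-fold integral of $w$ from $a/2$.

(Step 4). Put $b=\min(a/2,D\lambda/\sigma)$. On $\mathcal I$, estimate the offset $\theta-y_0$ by $\hat q=(K_{\rm T})_b*(\hat\theta-y_0)$.

(Step 5). If $b=a/2$, let $\tilde q$ be the Taylor polynomial of $\hat q$ at $a$ of degree $k-2$. Otherwise, let $\tilde q$ agree with $\hat q$ at $a$ up to order $k-1$, and let $\tilde q^{(k)}$ be the projection of $\hat q^{(k)}$ onto the ball of radius $\sigma A/2$. Report $y=y_0+\tilde q$.

By construction $y\in\mathcal T(\sigma)$. Equation (8) is a vector form of the rate-limiting filter used by Aldana-López et al. (2024).

### 4.2 Choice of Kernels and Bandwidths

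The boundary kernel in Step 1 takes negative values in order to remove the time lag. The kernel in Step 2 is nonnegative, because averaging with it preserves the bound (A3) exactly. This reintroduces a lag, which Steps 4 and 5 correct as fast as the surplus allows.

When $p\ge2$ and $\sigma=0$, Step 1 undersmooths. For $k=2$ its bandwidth is of order $n^{-5/(5p+34)}$, whereas Theorem 1 uses $(\ell/n)^{1/(p+7)}$. The procedure requires $A$, $B$ and $k$ to be known.

## 5 Application to Normal Data

The simulations of Hall, Müller and Wu use moving normal densities. The gap persists even when the shape of the density is known completely.

**Theorem 4.** *Let $X_i\sim N(\theta(t_i),I_p)$, and replace $\mathcal F$ by the class defined by $|\theta|\le B$ and (A3). Then Theorems 1–3 hold for every $k\ge1$, with $\nu=0$ and $d=2k+1$. Here $\hat\theta(t)$ is the projection of $(nh)^{-1}\sum_iK_{\rm T}\{(t-t_i)/h\}X_i$ onto the ball of radius $B+1$.*

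For example, a planar curve of speed at most $A$ can be estimated at the rate $(\ell/n)^{1/3}$. The best real-time estimate of speed at most $A$ has worst-case expected error of order $n^{-1/4}$. Table 1 collects the results for bounded acceleration.

*Table 1: Minimax rates for $k=2$ and $\sigma=0$.*

| Model | Real-time only, or smooth only | Real-time and smooth |
|---|---|---|
| Class $\mathcal F$, $p=1$ | $(\ell/n)^{1/4}$ | $(\ell/n)^{1/8}$ |
| Class $\mathcal F$, $p=2$ | $(\ell/n)^{2/9}$ | $n^{-1/11}$ |
| Normal, $p=1$ | $(\ell/n)^{2/5}$ | $(\ell/n)^{1/5}$ |
| Normal, $p\ge2$ | $(\ell/n)^{2/5}$ | $n^{-1/6}$ |

## Appendix: Proofs

Let $P=\prod P_i$ and $Q=\prod Q_i$ satisfy $\sum_i\chi^2(Q_i\|P_i)\le\Lambda$. Then $E_P(dQ/dP)^2\le e^\Lambda$. By the Cauchy–Schwarz inequality, for every event $F$,
$$Q(F)^2\le e^\Lambda P(F),\qquad |Q(F)-P(F)|\le(e^\Lambda-1)^{1/2}.\tag{9}$$

Next, $\lambda(m)$ is increasing and $\lambda(2m)\le2\lambda(m)$. We always have $m_n\lambda_n\le T_n$. For $p\ge2$, maximality of $m_n$ gives
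$$m_n\sigma\ge\tfrac12\ \text{ or }\ m_n\lambda_n\ge\tfrac14,\qquad\text{and hence}\qquad T_n\le4m_n\lambda_n.\tag{10}$$
When $\sigma=0$ this yields $m_n\asymp1/\lambda_n$ and $m_n/\ell\to\infty$. So (7) follows from (6) and (2).

### A.1 Densities with a prescribed modal path

Let $\lambda>0$, $0<\delta\le1$ and $h=\delta^{1/k}\lambda$. Put $s_j=a+j\lambda$, and call $(s_{j-1},s_j]$ *round $j$*. Consider sequences $u=(u_0,u_1,\dots)$ of unit vectors with $u_0=e_1$ and $|u_j-u_{j-1}|\le2\delta$. Define $\theta_u$ by
$$\theta_u^{(k)}=Au_0\ \text{ on }(-\infty,a],\qquad \theta_u^{(k)}=Au_j\ \text{ in round }j,$$
with $\theta_u^{(i)}(a)=0$ for $0\le i<k$.

**Lemma 1.** *There are constants $B_0,\lambda_0>0$, depending only on $A,k,p$, such that for $B\ge B_0$ and $\lambda\le\lambda_0$ each $\theta_u$ is the modal path of some $f_u\in\mathcal F$, with the following property. If $u$ and $u'$ agree up to index $j-1$, then $f_u(\cdot,t)=f_{u'}(\cdot,t)$ for $t\le s_{j-1}$, and*
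$$\chi^2\{f_{u'}(\cdot,t)\,\|\,f_u(\cdot,t)\}\le Ch^{2k+\nu}\quad\text{for $t$ in round $j$}.\tag{11}$$

*Proof.* The path $\theta=\theta_u$ has one derivative fewer than (A1) requires of $f$. As in Whitney's extension theorem, we therefore smooth it on a scale proportional to the distance from the mode. At distances beyond $h$ we use a delayed version of it. Constants in this proof do not depend on $B$.

*Smoothed paths.* Let $L$ be infinitely differentiable and supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,k$. Put $\bar\theta=L_\lambda*\theta$. On $[t-2\lambda,t]$ the derivative $\theta^{(k)}$ varies by at most $C\delta$, and $L$ reproduces polynomials of degree $k$. Hence
$$|(\bar\theta-\theta)^{(i)}|\le C\delta\lambda^{k-i}\le Ch^{k-i},\qquad0\le i\le k.$$
Let $b_l=2^{-l}b_0$, where $b_0\le1/2$ is a small constant, and take $\lambda_0<b_0$. Define
$$\gamma_l=L_{b_l}*\bar\theta\ \text{ if }b_l>h,\qquad\gamma_l=L_{b_l}*\theta\ \text{ if }b_l\le h,\qquad\Delta_l=\gamma_{l+1}-\gamma_l.$$
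With $C$ independent of $b_0$,
$$|(\gamma_l-\theta)^{(i)}|\le Cb_l^{k-i}\quad(0\le i\le k),\qquad|\gamma_l^{(k+1)}|\le C/b_l.\tag{12}$$
In particular $|\Delta_l^{(i)}|\le Cb_l^{k-i}$ for $i\le k+1$. As $k\ge2$, we may choose $b_0$ so that $|\gamma_l-\theta|\le b_l/8$ for all $l$.

*The density.* Let $g$ be a smooth, compactly supported, radially nonincreasing density such that $g(z)=g(0)-\kappa|z|^2/2>0$ for $|z|\le1$, where $\kappa>0$. Let $\zeta$ be smooth and radial, equal to one for $|z|\le1/2$ and to zero for $|z|\ge1$. Set
$$f_u(z,t)=g(z-\gamma_0(t))+\kappa\sum_{l\ge0}\phi_l(z,t),\qquad\phi_l=\zeta\Big(\frac{z-\gamma_l}{b_l}\Big)\langle z-\gamma_l,\Delta_l\rangle .$$
By (12) and the chain rule, derivatives of $\phi_l$ of total order $r\le k+1$ are bounded by $Cb_l^{k+1-r}$. So the series converges uniformly, together with its derivatives up to order $k$.

*Condition (A1).* It suffices to bound the derivatives of order $k+1$ of the partial sums uniformly. Fix $(z,t)$ and put $x=|z-\theta(t)|$. Terms with $b_l<x/2$ vanish near $(z,t)$. At most four terms have $x/2\le b_l\le4x$, and each contributes $O(1)$.

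The remaining terms of the partial sum, if any, are those with $l<J$ for some $J\ge1$. Their cutoffs equal one near $(z,t)$, so their sum is
$$\tfrac12|z-\gamma_0|^2-\tfrac12|z-\gamma_J|^2+\tfrac12\sum_{l<J}|\Delta_l|^2 .$$
In a derivative of order $k+1$ of the middle term, the only large factor is $\gamma_J^{(k+1)}$. It is multiplied by $z-\gamma_J$, whose norm is at most $b_J$. The first term is treated in the same way. The last contributes at most $C\sum_lb_l^{k-1}\le C$. This proves (A1).

*The mode and (A2).* Each $\phi_l(\cdot,t)$ integrates to zero, by symmetry. It is supported within $9b_l/8$ of $\theta(t)$, and hence inside the unit ball about $\gamma_0(t)$. The spatial Hessian of $\sum\phi_l$ has norm at most $Cb_0$, which we make at most $1/2$.

Thus $f_u(\cdot,t)$ has Hessian at most $-\kappa I/2$ on that ball, and equals $g(\cdot-\gamma_0(t))$ on its boundary and outside it. By concavity $f_u\ge g(e_1)>0$ on the ball, so $f_u(\cdot,t)$ is a density. Its gradient at $\theta(t)$ is $-\kappa(\theta-\gamma_0)+\kappa\sum_l\Delta_l=0$. Strong concavity inside the ball and monotonicity of $g$ outside give (A2). Condition (A3) is immediate.

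*Dependence on $u$.* The density at time $t$ depends only on the path before $t$, which proves the first assertion. For $t\le s_j$, the function $\bar\theta$ up to time $t$ depends only on the path up to $s_{j-1}$. So $\gamma_0$, and every $\phi_l$ with $b_l>2h$, is the same for $u$ and $u'$.

The other terms sum to $O(h^{k+1})$. They are supported in a set of volume $O(h^p)$ on which $f_u\ge g(e_1)$. The divergence is therefore $O(h^{2k+2+p})$, which is (11). ∎

In the applications below $n\lambda\ge1$, so each round contains at most $2n\lambda$ observations.

### A.2 Proof of Theorem 3

We may assume $y\in\mathcal T(\sigma)$. Indeed, stop $y$ at the supremum of the times up to which it satisfies (5). Continue it by its left Taylor polynomial of degree $k-1$, or as a constant if that time is $a$. The result belongs to $\mathcal T(\sigma)$ and equals $y$ whenever (5) holds.

Use Lemma 1 with $\delta=1$ and $\lambda=\epsilon\lambda(1)$, for a small constant $\epsilon$. Put
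$$T=\min\{(1-a)/2,\ \lambda/(2\sigma)\},\qquad N=\lfloor(1-a)/(2\lambda)\rfloor .$$
Let $\theta_0$ correspond to $u_i\equiv e_1$. For $1\le j\le N$, let $\theta_j$ correspond to $u_i=e_1$ for $i<j$ and $u_i=-e_1$ for $i\ge j$. Denote the laws of the data by $P_0,\dots,P_N$.

If a scalar function $x$ has $x^{(k)}\ge-\sigma A$ on $[s,s+T]$, then $x^{(k-1)}(s)\le x^{(k-1)}(s+t)+A\lambda/2$ for $0\le t\le T$. Average against $\psi_T$ and integrate by parts, to get
$$x^{(k-1)}(s)\le CT^{1-k}\sup_{[s,s+T]}|x|+A\lambda/2.\tag{13}$$
Call the tracker successful if $\|y-\theta\|\le c\lambda T^{k-1}$, with $c$ so small that this bound on $|x|$ makes the right side of (13) less than $A\lambda$. Suppose that success has probability at least $3/4$ under each of $P_0,\dots,P_N$.

Put $Z_j=\langle\theta_0^{(k-1)}(s_j)-y^{(k-1)}(s_j),e_1\rangle$, which is determined at time $s_j$. Let $\tau$ be the first $j\in\{1,\dots,N\}$ with $Z_j\ge A\lambda$, or $\infty$ if there is none.

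Under $P_0$, apply (13) to $x=\langle\theta_0-y,e_1\rangle$. It shows that success implies $\tau=\infty$. Under $P_j$, apply it to $x=\langle y-\theta_j,e_1\rangle$ at $s_j$. Success then implies $Z_j=2A\lambda-x^{(k-1)}(s_j)>A\lambda$, and so $\tau\le j$.

Since $P_j(\tau<j)=P_0(\tau<j)\le1/4$, we have $P_j(\tau=j)\ge1/2$. We finish as in lower bounds for change detection (Lai 1998). Up to time $s_j$ the laws $P_0$ and $P_j$ differ only in round $j$. By (3) and (11), inequality (9) applies with $\Lambda=C\epsilon^d\ell\le\ell/(2d)$. Therefore
$$1\ge\sum_{j=1}^NP_0(\tau=j)\ge\tfrac14Nn^{-1/(2d)}\to\infty,$$
a contradiction. ∎

### A.3 The lower bound in Theorem 2

If $m_n<8$, then $\lambda_n\asymp\lambda(1)$ and Theorem 3 gives the bound. This includes the case $p=1$. Otherwise put
$$m=\lfloor m_n/8\rfloor,\qquad\delta=m^{-1/2},\qquad\lambda=\epsilon\lambda(m),\qquad T=m\lambda,$$
where $\epsilon\le1-a$ is a small constant. Then $\sigma\le1/(8m)$ and $T\le1-a$. By (10), $\lambda T^{k-1}\asymp\lambda_nT_n^{k-1}$.

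Let $\omega_1,\omega_2,\dots$ be independent fair signs. Obtain $u_j$ by rotating $u_{j-1}$ through the angle $\omega_j\delta$ in the plane of the first two coordinates. Call a block of $m$ consecutive rounds an *episode*.

**Lemma 2.** *Consider an episode $J=(s,s+T]$, with the earlier signs fixed and its own rounds renumbered $1,\dots,m$. Let $y$ be a random curve satisfying (5), whose restriction to round $j$ is measurable with respect to a $\sigma$-field $\mathcal G_j$. Suppose that, for each $j$,*

*(i) $\omega_1,\dots,\omega_{j-1}$ are $\mathcal G_j$-measurable;*

*(ii) $(\omega_{j+1},\dots,\omega_m)$ is independent of $(\mathcal G_j,\omega_j)$;*

*(iii) $\mu_j=E(\omega_j\mid\mathcal G_j)$ satisfies $E|\mu_j|\le1/2$.*

*Then, with $c_0>0$ depending only on $A$ and $k$,*
$$E\,\frac1T\int_J|y-\theta_u|\ge c_0\lambda T^{k-1}.$$

*Proof.* Let $\rho=\cos\delta$, so that $\rho^m\ge\{1-1/(2m)\}^m\ge1/2$. By (i) and (ii), $E(u_m\mid\mathcal G_j,\omega_j)=\rho^{m-j}u_j$. Also
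$$|E(u_j\mid\mathcal G_j)|=\{1-(1-\mu_j^2)\sin^2\delta\}^{1/2}\le1-\tfrac12(1-\mu_j^2)\sin^2\delta .$$
By (iii) and $\sin^2\delta\ge2\delta^2/3$, this has expectation at most $1-1/(6m)$. Hence, for almost every $t$ in round $j$,
$$E\langle\theta_u^{(k)}(t)-y^{(k)}(t),u_m\rangle\ge A\rho^{m-j}\Big\{1-(1+\sigma)\Big(1-\frac1{6m}\Big)\Big\}\ge\frac A{48m}.$$
Multiply by $\psi\{(t-s)/T\}$ and integrate over $J$. Since $u_m$ does not depend on $t$, we can integrate by parts $k$ times, obtaining
$$T^{-k}\sup|\psi^{(k)}|\;E\int_J|y-\theta_u|\ \ge\ \frac{AT}{48m}=\frac{A\lambda}{48}.\qquad∎$$

Now draw the data from $f_u$, and let $y\in\mathcal T(\sigma)$. By (3) and (11), changing $\omega_j$ changes the laws of the observations in round $j$ by a total $\chi^2$-divergence of at most
$$C\epsilon^d(1+\ell/m).\tag{14}$$

*Case 1: $m\ge\ell/(10d)$.* Use the first episode. Let $\mathcal G_j$ be generated by $\omega_1,\dots,\omega_{j-1}$, the data up to $s_j$, and the randomization of $y$. Conditions (i) and (ii) hold by Lemma 1.

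Given the earlier signs, the data before round $j$ are independent of $\omega_j$. So the conditional mean of $|\mu_j|$ is the total variation distance between the two possible laws of round $j$. By (9) and (14), this is at most $1/2$ for small $\epsilon$.

Lemma 2 now bounds the average risk from below, and hence the maximum risk. When $\sigma=0$ this case applies and $T\asymp1$. This also gives the lower bound for integrated loss.

*Case 2: $m<\ell/(10d)$.* Here a turn may be easy to detect. We show that some episode nevertheless contains a run of misleading data.

Fix an episode, and condition on all earlier signs and data and on the randomization. For the signs $\omega\in\{-1,1\}^m$ of the episode, let $P_\omega$ be the law of its data. Let $F_\omega$ be the event that $|y-\theta_u|\ge c_0\lambda T^{k-1}$ somewhere in the episode. Let $Q_\omega$ be the product law under which each round $j$ is sampled as though the signs so far were $(\omega_1,\dots,\omega_{j-1},+1)$.

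All the $Q_\omega$ can be realized together, by drawing one independent block of data for each prefix $(\omega_1,\dots,\omega_{j-1})$. Fix these blocks. The output in round $j$ is then a function of that prefix alone. Lemma 2 applies with $\mu_j=0$, and shows that $F_\omega$ occurs for at least one $\omega$. Hence $\sum_\omega Q_\omega(F_\omega)\ge1$.

By (14), inequality (9) holds for $P_\omega$ and $Q_\omega$ with $\Lambda=C\epsilon^d(m+\ell)$, which is at most $\ell/(10d)$ for small $\epsilon$. By Jensen's inequality,
$$2^{-m}\sum_\omega P_\omega(F_\omega)\ge e^{-\Lambda}\Big\{2^{-m}\sum_\omega Q_\omega(F_\omega)\Big\}^2\ge e^{-\Lambda}4^{-m}\ge n^{-1/(4d)}.$$
This holds whatever the past. For large $n$ there are at least $n^{1/(2d)}$ disjoint episodes in $\mathcal I$. So $\|y-\theta_u\|\ge c_0\lambda T^{k-1}$ with probability at least $1-\exp(-n^{1/(4d)})$, averaged over the signs. This completes the lower bound. ∎

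### A.4 Properties of the kernel estimator

Let $m\ge1$ satisfy $m\lambda(m)\le1$, and take $\lambda=\lambda(m)$ and $h=h(m)$. Define
$$\hat v=(\psi_\lambda*\hat\theta)^{(k-1)},\qquad\bar v=\psi_\lambda*\theta^{(k-1)},\qquad\xi=\hat v-\bar v.$$

**Lemma 3.** *Uniformly in such $m$ and in $f\in\mathcal F$, with probability $1-O(n^{-2})$:*

*(a) $|\hat\theta-\theta|\le C\lambda^km^{1/(4k)}$ on $[a/4,1]$;*

*(b) $|\xi|\le C\lambda$ on $[a/2,1]$;*

*(c) $\int_J|\xi|^2\le C\lambda^3$ for every interval $J\subset[a/2,1]$ of length at most $m\lambda$.*

*Proof.* Since $m\le1/\lambda$, (2) gives $\lambda^{d+1+\nu/(2k)}\le2\ell/n$, and so $\lambda\ell\to0$. By (3), $nh^{2k+\nu}\ge1/\lambda$. In particular $(nh)^{-1}\le h^k$, and $nh^{p+1}\ge\ell$ for large $n$.

Put $\eta=h^k+\{\ell/(nh^{\nu+1})\}^{1/2}$. By (3), $\eta\le2h^k\{(\lambda/h)\min(m,\ell)\}^{1/2}$. Therefore, for large $n$,
$$\eta\le2\lambda^km^{1/(4k)},\qquad\eta^2/h\le4h^{2k-2}\lambda\ell\le h^k,\qquad\eta/h\to0.\tag{15}$$

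*Linearization.* Consider $|z|\le B+1$ and $t\in[a/4,1]$. For $r=0,1,2$, apply Bernstein's inequality to $\nabla^r\hat f$ on a grid of polynomial size, and use smoothness of the kernels between grid points. With probability $1-O(n^{-2})$,
$$\sup|\nabla^r\hat f-E\nabla^r\hat f|\le Ch^{-r}\{\ell/(nh^{p+1})\}^{1/2}.$$
In $E\nabla^r\hat f$, replacing the sum over $t_i$ by an integral costs $O\{(nh)^{-1}\}$. By Taylor expansion, the bias is then $O(h^k)$ for $r=0,1$ and $O(h^{k-1})$ for $r=2$. Thus $\hat f$ and $\nabla\hat f$ have error $O(\eta)$, and $\nabla^2\hat f$ has error $O(\eta/h)$.

By (A2), $\hat\theta-\theta\to0$ uniformly on this event, so $\nabla\hat f(\hat\theta(t),t)=0$. Also by (A2), $H_t=\nabla^2f(\theta(t),t)\le-2B^{-1}I$. Expanding the gradient about $\theta(t)$,
$$0=\nabla\hat f(\theta(t),t)+\{H_t+O(\eta/h+|\hat\theta-\theta|)\}(\hat\theta-\theta).$$
It follows that $|\hat\theta-\theta|\le C\eta$, which is (a). Using (15) again,
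$$\hat\theta(t)-\theta(t)=U(t)+O(h^k),\qquad U(t)=-H_t^{-1}(\nabla\hat f-E\nabla\hat f)(\theta(t),t).\tag{16}$$
With $V=(\psi^{(k-1)})_\lambda*U$, we obtain
$$|\xi|\le C\lambda^{1-k}(|V|+h^k).\tag{17}$$

*Tails of $V$.* The vector $V(t)$ is a sum of independent centered terms, indexed by the $t_i\in[t-2\lambda,t]$. Each $X_i$ affects $U$ on an interval of length $h$, so each term is at most $C/(n\lambda h^{p+1})$ in norm.

The path $\theta$ is Lipschitz, by interpolation between $|\theta|\le B$ and (A3). Hence, before centering, the $i$th term vanishes unless $|X_i-\theta(t_i)|\le Ch$, an event of probability $O(h^p)$. The total variance is therefore at most $Cs^2$, where, by (3),
$$s^2=(n\lambda h^\nu)^{-1}=\lambda^{2k}/(m+\ell).$$
Bernstein's inequality gives
$$P\{|V(t)|>x\}\le2p\exp(-cx^2/s^2),\qquad0\le x\le1.\tag{18}$$
Another grid argument shows that $\sup|V|\le Cs\ell^{1/2}\le C\lambda^k\le1$ with probability $1-O(n^{-2})$. With (17), this proves (b).

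*Integrals of $|V|^2$.* Put $W=\min(|V|,1)$. By (18), $E\exp\{c_1W(t)^2/s^2\}\le2$ for a small constant $c_1$. Values of $W$ at points spaced $3\lambda$ apart are independent. If $J$ has length at most $m\lambda$, then $(3\lambda)^{-1}\int_JW^2$ is an average of sums, each containing at most $m$ such values of $W^2$. By Jensen's inequality,
$$E\exp\Big\{\frac{c_1}{3\lambda s^2}\int_JW^2\Big\}\le2^m .$$
So $\int_JW^2\le C\lambda s^2(m+\ell)=C\lambda^{2k+1}$ with probability at least $1-n^{-3}$.

Partition $[a/2,1]$ into at most $n$ intervals of length $m\lambda$, the last possibly shorter, and take a union bound. Every $J$ is covered by two of them. Since $m\lambda h^{2k}=\lambda^{2k+1}$, (17) gives (c). ∎

### A.5 The upper bound in Theorem 2

Take $m=m_n$ and work on the event of Lemma 3. Since $\psi\ge0$, we have $|\bar v'|\le A$ and $|\bar v-\theta^{(k-1)}|\le A\lambda$.

*The pursuit step.* Let $x=|\bar v-w|$. Choose $R\ge2$ so large that $|\xi|\le R\lambda/2$. Then $x(a/2)<R\lambda$.

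Wherever $x\ge R\lambda$, we have $|\hat v-w|\ge\lambda$. There $w$ moves at speed $(1+\sigma/2)A$ in the direction of $\bar v-w+\xi$. Let $\beta$ be the angle between that direction and $\bar v-w$. Almost everywhere on this set,
$$x'\le A-(1+\sigma/2)A\cos\beta .$$
If $p=1$, then $\beta=0$, and so $x\le R\lambda$ throughout.

If $p\ge2$, then $\cos\beta\ge(1-|\xi|^2/x^2)^{1/2}\ge1-|\xi|^2/x^2$, whence
$$x'\le-\sigma A/2+2A|\xi|^2/(R\lambda)^2 .$$
By Lemma 3(c), over an interval of length $\tau\le1$ on which $x\ge R\lambda$, the increase of $x$ is at most
$$-\sigma A\tau/2+CR^{-2}(\lambda+\tau/m).$$
Now use (10). If $m\sigma\ge1/2$, the negative term absorbs the term in $\tau/m$ once $R$ is large. If $m\lambda\ge1/4$, then $\tau/m\le4\lambda$. In all cases,
$$|w-\theta^{(k-1)}|\le C\lambda\quad\text{on }[a/2,1].\tag{19}$$

*The correction step.* Let $q=\theta-y_0$, so that $|q^{(k-1)}|\le C\lambda$. We have $aT_n/2\le b\le DT_n$. Since $m\lambda\le T_n$, Lemma 3(a) gives $|\hat\theta-\theta|\le C\lambda b^{k-1}$. Write
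$$\hat q=(K_{\rm T})_b*q+(K_{\rm T})_b*(\hat\theta-\theta).$$
Use the vanishing moments in the first term, and differentiate the kernel in the second. On $\mathcal I$, with $C$ independent of $D$,
$$|\hat q^{(i)}-q^{(i)}|\le C\lambda b^{k-1-i}\quad(0\le i\le k-2),\qquad|\hat q^{(k)}|\le C\lambda/b.\tag{20}$$
The last bound uses $\{(K_{\rm T})_b*q\}^{(k)}=b^{-1}(K_{\rm T}')_b*q^{(k-1)}$.

If $b<a/2$, then $C\lambda/b=C\sigma/D\le\sigma A/2$ for large $D$. Thus $\tilde q=\hat q$ and $\|y-\theta\|\le C\lambda b^{k-1}$. If $b=a/2$, then (20) at $a$ and Taylor's theorem for $q$ give $\|y-\theta\|\le C\lambda$. In both cases $\|y-\theta\|\le C\lambda_nT_n^{k-1}$.

*The exceptional event.* We always have $|\hat\theta|\le B+1$. Hence $|y_0|\le C\lambda^{1-k}$, and $|\hat q^{(i)}(a)|\le C\lambda^{2-2k}\le Cn$ for $i<k$. So $\|y-\theta\|\le Cn$ for all data. The exceptional event adds $O(n^{-1})$ to the risk, and $n^{-1}\le\lambda_nT_n^{k-1}$. This completes the proof of Theorem 2. ∎

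### A.6 Proofs of Theorems 1 and 4

*Theorem 1.* Put $\lambda=\lambda(1)$. Lemma 3(a) with $m=1$ gives $\|\hat\theta-\theta\|\le C\lambda^k$ with probability $1-O(n^{-2})$. Since $\hat\theta$ is bounded, it attains (4).

For the retrospective estimator, minimize $\|y^{(k)}\|$ subject to $\|y-\hat\theta\|\le C\lambda^k$. A finite minimum is attained, by the Arzelà–Ascoli theorem. Report a minimizer if the minimum is at most $A$, and zero otherwise. On the event just described $\theta$ is feasible, and the stated properties follow.

For the lower bound, let $P_0$ be the law of the data under the static density $g$. For $1\le j\le N=\lfloor(1-a)/\lambda\rfloor$, let $P_j$ be their law under
$$f_j(z,t)=g(z)+\kappa\epsilon\lambda^k\,\psi\{(t-s_{j-1})/\lambda\}\,z_1\,\zeta(z/\lambda).$$
As in Lemma 1, $f_j\in\mathcal F$ for small $\epsilon$ and large $n$. Its modal path is $\theta_j=\epsilon\lambda^k\psi\{(t-s_{j-1})/\lambda\}e_1$.

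Since $\sup\psi\ge1$, the events $F_j=\{\|y-\theta_j\|<\epsilon\lambda^k/2\}$ are disjoint. By (9), with $\Lambda=C\epsilon^2n\lambda^d\le\ell/(2d)$, we get $\min_jP_j(F_j)^2\le n^{1/(2d)}/N\to0$. This proves (4). ∎

*Theorem 4.* The model enters the preceding proofs only through Lemma 1, Lemma 3 and the alternatives just constructed. Recall that
$$\chi^2\{N(\theta',I)\,\|\,N(\theta,I)\}=\exp(|\theta-\theta'|^2)-1.$$
If $u$ and $u'$ agree up to index $j-1$, then $|\theta_u-\theta_{u'}|\le4A\delta\lambda^k=4Ah^k$ in round $j$. Thus Lemma 1 holds for $f_u=N(\theta_u,I)$, with $\nu=0$. The same formula handles the paths $\theta_j$ in the proof of Theorem 1.

For Lemma 3, let $U(t)=(nh)^{-1}\sum_iK_{\rm T}\{(t-t_i)/h\}\{X_i-\theta(t_i)\}$. With $\nu=0$ and any $k\ge1$, (3) still gives $(nh)^{-1}\le h^k$ and $\eta\le2\lambda^km^{1/(4k)}\to0$. Gaussian tails and a grid argument, on the event $\max_i|X_i|\le n$, give $\sup|U|\le C\eta$ with probability $1-O(n^{-2})$. The bias is $O(h^k)$, so the projection is then inactive and $\hat\theta-\theta=U+O(h^k)$.

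The vector $V(t)$ is centered Gaussian with variance $O\{(n\lambda)^{-1}\}=O(s^2)$. Hence (18) holds, and the rest of Lemma 3 follows as before. Finally, when $k=1$ we omit Steps 4 and 5 and report $y=w$. The required bound is then (19). ∎
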